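\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\M}[1]{(\mathrm{SSTP}_{\mathrm{#1}})}
\newcommand{\rM}[1]{(\mathrm{rSSTP}_{\mathrm{#1}})}
\newcommand{\Pol}[1]{\mathcal{P}_{\mathrm{#1}}}
\newcommand{\Proj}[2]{\mathrm{Proj}_{#1}(\Pol{#2})}

\begin{document}

\title{Short proofs for the hierarchy of ILP formulations for the two-stage stochastic Steiner tree problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give short proofs of Zey's comparison of the LP relaxations for the two-stage stochastic Steiner tree problem and of his integrality theorem for the rooted version. The inclusions between the relaxations rest on the identity $[0,a+b]=[0,a]+[0,b]$, and integrality follows from a single rounding step.
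\end{abstract}

\section{Introduction}

In the \emph{Steiner tree problem (STP)} one looks for a cheapest set of edges that connects given terminals of an undirected graph $G=(V,E)$.

The \emph{two-stage stochastic} version (SSTP) allows edges to be bought both before and after the terminals become known. An instance has first-stage costs $c^0\in\Rp^E$ and scenarios $k\in\cK:=\{1,\dots,K\}$, whose probabilities $p^k>0$ sum to 1. Scenario $k$ comes with costs $c^k\in\Rp^E$ and a non-empty terminal set $T^k\subseteq V$. The task is to choose edge sets $E^0,\dots,E^K$ so that each $T^k$ is connected by $E^0\cup E^k$. Their incidence vectors $x^0,\dots,x^K$ should minimize
\begin{equation}\label{eq:cost}
\sum_{e\in E}c_e^0x_e^0+\sum_{k\in\cK}p^k\sum_{e\in E}c_e^kx_e^k .
\end{equation}
In the \emph{rooted} version (rSSTP) all terminal sets share a given vertex $r$, and $E^0$ must form a tree through $r$. We write $c^*:=\sum_{k\in\cK}p^kc^k$.

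The main result of Zey \cite[Section~4]{Zey16} orders the LP relaxations of cut and flow formulations for these problems:
\[
\mathrm{uf}\equiv\mathrm{uc}\;\prec\;\mathrm{sdc1}\;\prec\;\mathrm{sdc2}\equiv\mathrm{sdf}
\quad\text{(SSTP)},\qquad
\mathrm{dc1}\equiv\mathrm{dc2}\equiv\mathrm{df}\quad\text{(rSSTP)}.
\]
Here $\equiv$ means that the projected polytopes coincide. The sign $\prec$ means that the right polytope is contained in the left one for every instance, and properly for some. Zey also shows that the first-stage integrality constraints of dc2 can be dropped if $c_e^0<c_e^*$ for all $e$ \cite[Theorem~7]{Zey16}.

We prove the whole hierarchy and the integrality theorem. The only outside result we use is the max-flow min-cut theorem. The simplification concerns the two substantial arguments of \cite{Zey16}.
\begin{itemize}
\item There, the two relations $\prec$ are proved separately. The second needs a proportional rescaling of the arc values, case distinctions for vanishing arcs, and a check of each bound and cut. We observe that the three cut models ask for the same thing, with none, one, or both of the stages oriented. An orientation only lowers capacities, so both inclusions follow at once (Theorem~\ref{thm:chain}).
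\item There, integrality is proved by choosing a particular fractional arc and improving the solution locally in four cases. We replace the whole support of the first stage by an arborescence, which needs one feasibility check and one cost inequality (Theorem~\ref{thm:integer}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} credits earlier work. Section~\ref{sec:ilp} defines the formulations and proves the integrality theorem. Section~\ref{sec:strength} proves the hierarchy.

\section{Related work}\label{sec:related}

\paragraph{Approximations.}
Gupta, Ravi, and Sinha \cite{GRS07} round an undirected LP relaxation to obtain a constant-factor approximation for a restricted SSTP. The undirected models below go back to this line of work.

\paragraph{Related publications.}
The model $\M{sdc2}$ is due to Bomze et al.\ \cite{Bomze10}. They show that it is stronger than the undirected model and that its first-stage variables need not be declared integer. Ljubi\'c, Mutzel, and Zey \cite{LMZ17} use orientations in the same way for stochastic survivable network design; see also the thesis \cite{Zey17}. Leitner et al.\ \cite{LLLS18} later found a still stronger SSTP formulation, which we do not treat. For the statements considered here we know of no simpler earlier proofs than those in \cite{Zey16}, and our comparisons refer to that text.

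Several ingredients are borrowed. Reading the directed cut relaxation of the STP \cite{Wong84} as a fractional orientation of an edge vector is classical \cite{CR94,GM93}. The half-integral cycle is the standard bad example for undirected cuts, and Zey uses the triangle. For the relations $\equiv$ we follow the ideas of \cite{Zey16}, namely max-flow min-cut and a change of variables, and only shorten the presentation.

\section{ILP formulations}\label{sec:ilp}

All formulations are those of \cite{Zey16}, written in a compact notation. Three small slips in that text are pointed out where they occur.

\paragraph{Notations and definitions.}
The set $A$ contains the arcs $(i,j)$ and $(j,i)$ for each edge $\{i,j\}\in E$, and both arcs inherit the costs of the edge. For $S\subseteq V$, the set $\delta(S)$ consists of the edges with exactly one end in $S$, while $\delta^-(S)$ and $\delta^+(S)$ consist of the arcs entering and leaving $S$. We write $u(F):=\sum_{a\in F}u_a$ and $x^{0\dots K}:=(x^0,\dots,x^K)$, and we compare vectors entrywise.

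The \emph{copy} of $x\in\Rp^E$ is the arc vector $\bar x$ with $\bar x_{ij}=\bar x_{ji}=x_{\{i,j\}}$. Each scenario has a fixed root $r^k\in T^k$, and $T_r^k:=T^k\setminus\{r^k\}$. The capacity vectors that satisfy the directed cuts of scenario $k$ form the set
\[
\cD^k:=\{u\in\Rp^A \mid u(\delta^-(S))\ge1\ \ \forall S\subseteq V\setminus\{r^k\}\colon S\cap T^k\ne\emptyset\}.
\]
This set is \emph{upward closed}: if $u\in\cD^k$ and $u'\ge u$, then $u'\in\cD^k$.

For $s\neq t$, an \emph{$(s,t)$-flow of value $w$ under $u$} is a vector $f\in[0,1]^A$ with $f\le u$ whose net inflow $f(\delta^-(i))-f(\delta^+(i))$ is $-w$ at $i=s$, is $w$ at $i=t$, and is $0$ elsewhere. In the integer programs, flow variables are continuous and all other variables are binary.

\subsection{Undirected formulations}

The cut model $\M{uc}$ minimizes \eqref{eq:cost} over edge vectors $x^{0\dots K}$ subject to
\begin{equation}\label{eq:uc}
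(x^0+x^k)(\delta(S))\ge1\qquad\forall k\in\cK,\ \forall S\subseteq V\colon\emptyset\ne S\cap T^k\ne T^k .
\end{equation}
In place of \eqref{eq:uc}, the flow model $\M{uf}$ has an $(r^k,t)$-flow $f^{k,t}$ of value 1 under $\bar x^0+\bar x^k$, for all $k\in\cK$ and $t\in T_r^k$. (Its objective is printed in \cite{Zey16} with $x_e^k-x_e^0$ instead of $x_e^k$. This has no effect on the polytope.)

\subsection{Semi-directed formulations}

These models keep the edge vector $x^0$ and use arc vectors in the scenarios. Each one minimizes \eqref{eq:cost}, with $x^k$ expressed through its own variables.

The model $\M{sdc1}$ has arc vectors $z^{1\dots K}$. It requires $\bar x^0+z^k\in\cD^k$ for all $k\in\cK$, and it sets
\begin{equation}\label{eq:proj1}
x_e^k:=z_{ij}^k+z_{ji}^k\qquad\forall k\in\cK,\ \forall e=\{i,j\}\in E.
\end{equation}

The model $\M{sdc2}$ has arc vectors $y^{1\dots K}$. It requires $y^k\in\cD^k$ for all $k\in\cK$ and
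\begin{equation}\label{eq:link}
y_{ij}^k+y_{ji}^k\ge x_e^0\qquad\forall k\in\cK,\ \forall e=\{i,j\}\in E,
\end{equation}
and it sets
\begin{equation}\label{eq:proj2}
x_e^k:=y_{ij}^k+y_{ji}^k-x_e^0\qquad\forall k\in\cK,\ \forall e=\{i,j\}\in E.
\end{equation}
The variant $\M{sdc2^*}$ only collects the $x^0$-terms of the objective, so it is the same program.

The flow model $\M{sdf}$ arises from $\M{sdc2}$ when the condition $y^k\in\cD^k$ is replaced by an $(r^k,t)$-flow $f^{k,t}$ of value 1 under $y^k$ for each $t\in T_r^k$.

\subsection{Directed formulations}

For the rSSTP we put $r^k:=r$ and $V_r:=V\setminus\{r\}$. The first stage is now an arc vector $z^0$, and both cut models contain the constraints
\begin{equation}\label{eq:tree}
z^0(\delta^-(S))\ge z^0(\delta^-(v))\qquad\forall S\subseteq V_r,\ \forall v\in S .
\end{equation}
The two models are
\begin{align*}
\rM{dc1}\quad\min\ &\sum_{a\in A}c_a^0z_a^0+\sum_{k\in\cK}p^k\sum_{a\in A}c_a^kz_a^k\\
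\text{s.t.}\ &\eqref{eq:tree},\quad z^0+z^k\in\cD^k\quad\forall k\in\cK;\\[4pt]
\rM{dc2}\quad\min\ &\sum_{a\in A}c_a^0z_a^0+\sum_{k\in\cK}p^k\sum_{a\in A}c_a^k(y_a^k-z_a^0)\\
\text{s.t.}\ &\eqref{eq:tree},\quad y^k\in\cD^k,\quad y^k\ge z^0\quad\forall k\in\cK .
\end{align*}
Again, $\rM{dc2^*}$ is the second program with its objective rearranged.

\begin{theorem}[{\cite[Theorem~7]{Zey16}}]\label{thm:integer}
In $\rM{dc2}$, allow $z^0\in[0,1]^A$ and keep $y^{1\dots K}$ binary. If $c_a^0<c_a^*$ for all $a\in A$, then every optimum solution is integer.
\end{theorem}

\begin{proof}
Let $(z^0,y^{1\dots K})$ be feasible and let $F:=\{a\in A\mid z_a^0>0\}$. Each $y^k$ is binary and at least $z^0$, so it equals 1 on $F$. Let $R$ be the set of vertices reachable from $r$ along arcs of $F$, and let $B\subseteq F$ be an arborescence with root $r$ and vertex set $R$. No arc of $F$ enters $V\setminus R$. Hence \eqref{eq:tree} with $S=V\setminus R$ gives $z^0(\delta^-(v))=0$ for all $v\notin R$, that is, every arc of $F$ has its head in $R$.

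Now overwrite all $K+1$ vectors with 1 on $B$ and with 0 on $F\setminus B$.

The result is feasible. The new first stage is the incidence vector of $B$, so $y^k\ge z^0$ still holds and every cut constraint has right-hand side at most 1. If a set $S\subseteq V_r$ meets $R$, then an arc of $B$ enters $S$, and this arc alone satisfies all constraints for $S$. If $S$ misses $R$, then no arc with head in $S$ has changed, so the constraints for $S$ hold as before.

Before the change, an arc $a\in F$ contributed
\[
c_a^0z_a^0+c_a^*(1-z_a^0)\ \ge\ c_a^0
\]
to the objective, with strict inequality if $z_a^0<1$. Afterwards it contributes $c_a^0$ or $0$. The contribution of all other arcs is unchanged. So a solution with a fractional entry is not optimal.
\qed
\end{proof}

Under the weaker assumption $c^0\le c^*$ the same step does not increase the cost, so it turns any optimum solution into an integer one.

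\paragraph{Directed flow formulation.}
The model $\rM{df}$ keeps the objective of $\rM{dc2}$ and the constraints $y^k\ge z^0$. It replaces $y^k\in\cD^k$ by flows, as in $\M{sdf}$. In place of \eqref{eq:tree} it has, for each $v\in V_r$, a variable $w_v^0\ge z^0(\delta^-(v))$ and an $(r,v)$-flow $f^{0,v}$ of value $w_v^0$ under $z^0$. (All flows leave the root, as in the text and the proofs of \cite{Zey16}. The conservation equations displayed there for this model have the opposite sign.)

\section{Strength of the formulations}\label{sec:strength}

We write $\Pol{uc}$, $\Pol{uf}$, and so on for the LP relaxations, in which every variable ranges over $[0,1]$. The auxiliary inequalities that \cite{Zey16} adds to some of them are stated in the corresponding subsections.

The max-flow min-cut theorem \cite{FF62} says that, for non-negative real arc capacities, the largest value of a flow from $s$ to $t$ is the smallest capacity of a cut $\delta^-(S)$ with $t\in S$ and $s\notin S$. We use it in the following form.

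\begin{lemma}\label{lem:flow}
Let $u\in\Rp^A$ and $w\in[0,1]$. An $(s,t)$-flow of value $w$ under $u$ exists if and only if $u(\delta^-(S))\ge w$ whenever $t\in S$ and $s\notin S$. In particular, $u\in\cD^k$ if and only if there is an $(r^k,t)$-flow of value 1 under $u$ for each $t\in T_r^k$.
\end{lemma}

\begin{proof}
Apply the theorem to the capacities $\min\{u_a,1\}$ and scale a maximum flow down to value $w$. Since $w\le1$, truncating the capacities at 1 does not affect whether a cut has capacity at least $w$.
\qed
\end{proof}

\subsection{Undirected formulations for the SSTP}

\begin{lemma}[{\cite[Lemma~9]{Zey16}}]\label{lem:uc}
$\Pol{uc}=\Proj{x^{0\dots K}}{uf}$. Both consist of the points $x^{0\dots K}$ of the unit cube with $\bar x^0+\bar x^k\in\cD^k$ for all $k\in\cK$.
\end{lemma}

\begin{proof}
For the flow model this is Lemma~\ref{lem:flow}. In \eqref{eq:uc} we may assume $r^k\notin S$, because $\delta(S)=\delta(V\setminus S)$. It remains to note that $x(\delta(S))=\bar x(\delta^-(S))$ for every edge vector $x$.
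\qed
\end{proof}

\subsection{Semi-directed formulations for the SSTP}

As in \cite{Zey16}, the polytopes $\Pol{sdc1}$ and $\Pol{sdc2}$ include, respectively,
\begin{equation}\label{eq:sec}
z_{ij}^k+z_{ji}^k\le1\quad\text{and}\quad y_{ij}^k+y_{ji}^k\le1\qquad\forall k\in\cK,\ \forall\{i,j\}\in E,
\end{equation}
and they are projected to the edge variables by \eqref{eq:proj1} and \eqref{eq:proj2}.

The \emph{orientations} of an edge vector $x\in\Rp^E$ form the set
\[
\cO(x):=\{z\in\Rp^A\mid z_{ij}+z_{ji}=x_e\ \ \forall e=\{i,j\}\in E\}.
\]
To choose an orientation is to choose, for each edge $e$, one number in $[0,x_e]$: the share of a fixed one of its two arcs. Since $[0,a+b]=[0,a]+[0,b]$ for $a,b\ge0$, we have
\begin{equation}\label{eq:sum}
\cO(x+x')=\cO(x)+\cO(x')\qquad\forall x,x'\in\Rp^E .
\end{equation}

\begin{theorem}[{\cite[Theorems~10 and~11]{Zey16}}]\label{thm:chain}
For every instance,
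\[
\Pol{uc}\ \supseteq\ \Proj{x^{0\dots K}}{sdc1}\ \supseteq\ \Proj{x^{0\dots K}}{sdc2}.
\]
For each inclusion there are instances on which it is strict and the two LP bounds differ.
\end{theorem}

\begin{proof}
In $\Pol{sdc1}$, equation \eqref{eq:proj1} says $z^k\in\cO(x^k)$, and \eqref{eq:sec} says $x^k\le\mathbf 1$. In $\Pol{sdc2}$, equation \eqref{eq:proj2} says $y^k\in\cO(x^0+x^k)$, while \eqref{eq:link} and \eqref{eq:sec} say $x^k\ge\mathbf 0$ and $x^0+x^k\le\mathbf 1$. The upper bounds on single arcs follow from \eqref{eq:sec}. So, by Lemma~\ref{lem:uc} and \eqref{eq:sum}, the three polytopes consist of the points of the unit cube that satisfy, for all $k\in\cK$,
\[
\begin{array}{l@{\qquad}c@{\;+\;}c@{\quad}l}
\text{uc:}  &\{\bar x^0\}&\{\bar x^k\}&\text{meets }\cD^k,\\[2pt]
\text{sdc1:}&\{\bar x^0\}&\cO(x^k)    &\text{meets }\cD^k,\\[2pt]
\text{sdc2:}&\cO(x^0)    &\cO(x^k)    &\text{meets }\cD^k,\text{ and }x^0+x^k\le\mathbf 1 .
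\end{array}
\]
Every orientation of $x$ is at most $\bar x$, and $\cD^k$ is upward closed. Hence each line implies the one above it.

For strictness, let $G$ be a cycle on $n\ge3$ vertices, with $K=1$ and $T^1=V$. Let $h$ be $1/2$ on every edge. Each cut has at least two edges, so $\bar h\in\cD^1$. Thus $(\mathbf 0,h)$ satisfies the first line and $(h,\mathbf 0)$ satisfies the second. On the other hand, summing the cuts of the single non-root vertices gives $u(A)\ge n-1$ for all $u\in\cD^1$. Therefore the second line implies $2x^0(E)+x^1(E)\ge n-1$, and the third implies $x^0(E)+x^1(E)\ge n-1$. At $(\mathbf 0,h)$ and $(h,\mathbf 0)$, respectively, these left-hand sides equal $n/2<n-1$. So both inclusions are strict, and taking the left-hand sides as objectives separates the LP bounds.
\qed
\end{proof}

For the next statement, \eqref{eq:sec} has to be imposed on both models or on neither. In \cite{Zey16} it is listed only for the cut model. Read literally, the equality would then fail at $y^{1\dots K}=\mathbf 1$.

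\begin{lemma}[{\cite[Lemma~12]{Zey16}}]\label{lem:sdf}
$\Pol{sdc2}=\Proj{(x^0,y^{1\dots K})}{sdf}$, whether \eqref{eq:sec} is included in both polytopes or omitted from both.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flow}, the flows of scenario $k$ exist exactly if $y^k\in\cD^k$. The two models share all other constraints.
\qed
\end{proof}

\begin{remark}
The choice does not affect the LP bound. Omit \eqref{eq:sec} and take an optimum solution for which $\sum_k y^k(A)$ is smallest. Suppose $y_{ij}^k+y_{ji}^k>1$. Then both values are positive and \eqref{eq:link} is slack. As neither value can be lowered, the two arcs enter sets $S$ and $S'$ whose cuts are tight in scenario $k$. Neither arc enters $S\cup S'$, so $y^k(\delta^-(S\cup S'))\le2-y_{ij}^k-y_{ji}^k<1$, contradicting $y^k\in\cD^k$.
\end{remark}

\subsection{Directed formulations for the rSSTP}

As in \cite{Zey16}, both $\Pol{dc1}$ and $\Pol{dc2}$ include
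\begin{equation}\label{eq:indeg}
z^0(\delta^-(v))\le1\qquad\forall v\in V_r,
\end{equation}
and $\Pol{dc1}$ also includes $z^0+z^k\le\mathbf 1$ for all $k\in\cK$. The polytope $\Pol{dc2}$ is projected to the variables $z^{0\dots K}$ by $z^k:=y^k-z^0$.

\begin{theorem}[{\cite[Theorems~13 and~14]{Zey16}}]\label{thm:directed}
For every instance,
\[
\Pol{dc1}=\Proj{z^{0\dots K}}{dc2}\qquad\text{and}\qquad\Pol{dc2}=\Proj{(z^0,y^{1\dots K})}{df}.
\]
\end{theorem}

\begin{proof}
The two cut models have the same constraints on $z^0$ alone. The substitution $y^k=z^0+z^k$ turns the conditions $z^k\ge\mathbf 0$, $z^0+z^k\le\mathbf 1$, $z^0+z^k\in\cD^k$ into $y^k\ge z^0$, $y^k\le\mathbf 1$, $y^k\in\cD^k$. The remaining bounds $z^k\le\mathbf 1$ and $y^k\ge\mathbf 0$ follow from these and $z^0\ge\mathbf 0$. This proves the first equality.

For the second, fix $(z^0,y^{1\dots K})$ in the unit cube with $y^k\ge z^0$ for all $k$, and apply Lemma~\ref{lem:flow}. The flows of scenario $k$ exist exactly if $y^k\in\cD^k$. For $v\in V_r$, a number $w_v^0$ is admissible and has a flow $f^{0,v}$ exactly if
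\[
z^0(\delta^-(v))\ \le\ w_v^0\ \le\ \min\Big\{1,\ \min_{S\colon v\in S\subseteq V_r}z^0(\delta^-(S))\Big\}.
\]
Such numbers exist for all $v\in V_r$ if and only if \eqref{eq:indeg} and \eqref{eq:tree} hold.
\qed
\end{proof}

\end{document}
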